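# A Short Proof of Asymptotic Equivalence for Kernel Regression Estimators Based on Transformed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2012) proved, for IID data and under smoothness and bandwidth conditions, that transforming the data with empirical rather than true CDF's has a negligible effect on a kernel regression estimator. This note gives a short proof that needs no Taylor expansion and no term-by-term covariance calculation. The proof assumes a covariate with a continuous CDF, a bi-Lipschitz rescaling of that CDF, Lipschitz response and regression functions, and a compactly supported Lipschitz kernel. The bandwidth need only satisfy $h\to0$ and $nh^2\to\infty$. All of these conditions follow from the original ones.

**Keywords:** kernel regression, empirical CDF, ranks, asymptotic equivalence

## 1 Introduction, Literature Review and Objectives

Let $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, be IID copies of $(X,Y,Z)$. Denote the marginal CDF's by $F_X,F_Y,F_Z$ and their empirical versions by $\hat F_X,\hat F_Y,\hat F_Z$. Given real functions $g$ on $[0,1]^2$ and $\lambda$ on $[0,1]$, the quantity to be estimated is

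$$g_1(u_0)=E[g(F_X(X),F_Y(Y))\mid\lambda(F_Z(Z))=u_0].$$

For a kernel $k$ and a bandwidth $h>0$, put

$$
\begin{aligned}
G_i&=g(F_X(X_i),F_Y(Y_i)), & T_i&=\lambda(F_Z(Z_i)), & k_i&=k\big((u_0-T_i)/h\big),\\
\hat G_i&=g(\hat F_X(X_i),\hat F_Y(Y_i)), & \hat T_i&=\lambda(\hat F_Z(Z_i)), & \hat k_i&=k\big((u_0-\hat T_i)/h\big).
\end{aligned}
$$

The kernel estimators built from the empirical and the true CDF's are, respectively,

$$\hat g_1(u_0)=\frac{\sum_i\hat G_i\hat k_i}{\sum_i\hat k_i}\qquad\text{and}\qquad\tilde g_1(u_0)=\frac{\sum_iG_ik_i}{\sum_ik_i}.\tag{1}$$

Theorem 1 in Huang (2012) [5], which was motivated by a test of conditional independence, gives the error bounds that make these two estimators asymptotically equivalent. The proof there expands the kernel to fourth order and $g$ to second order. It then examines the covariances of the resulting products and calculates the mean separately. The bound for the denominator is quoted from Chen and Huang (2007) [2]. I know of no other proof of that theorem.

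Kernel smoothing on the ranks of a covariate goes back at least to Yang (1981) [10]. Stute (1984) [8] proved asymptotic normality for Yang's estimator, in which the responses are not transformed, using a twice continuously differentiable kernel and $nh^3\to\infty$. Ranks are also an example of estimated covariates, for which Mammen, Rothe and Schienle (2012) [6] obtained general expansions by empirical process methods. The condition $nh^2\to\infty$ appears in Forzani, Rodriguez and Sued (2023) [4], where the covariate is an estimated linear index.

The devices used below are standard. Separating a response into its regression function and a centered error, and then conditioning on the covariates, is usual in kernel smoothing. For responses ordered by a covariate, this conditioning goes back to Bhattacharya (1974) [1]. The closest argument I know is the informal analysis in Section 1.3 of Wu, Bonvini, Kennedy, Brand and Xie (2026) [9]. It combines such a separation with a mean value bound on the weights, for a covariate estimated from an independent sample.

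The objective here is to show that these devices, together with a count of the observations in the kernel window, prove the whole theorem in [5]. The key point is that the weights $\hat k_i$ depend only on $Z_1,\ldots,Z_n$, while the errors $G_i-g_1(T_i)$ are independent and centered given these variables. The dependence among the ranks therefore never has to be calculated.

## 2 Approach and Main Result

As in [5], define

$$d_1(u_0)=\frac1{nh}\sum_{i=1}^n\Big\{[\hat G_i-g_1(u_0)]\hat k_i-[G_i-g_1(u_0)]k_i\Big\},\qquad d_2(u_0)=\frac1{nh}\sum_{i=1}^n(\hat k_i-k_i),$$

and $\hat f_\lambda(u_0)=\sum_ik_i/(nh)$. Whenever both estimators in (1) are defined,

$$\hat g_1(u_0)-\tilde g_1(u_0)=\frac{d_1(u_0)-d_2(u_0)[\tilde g_1(u_0)-g_1(u_0)]}{\hat f_\lambda(u_0)+d_2(u_0)}.\tag{2}$$

Suppose that $\hat f_\lambda(u_0)$ converges in probability to a nonzero constant and that $\sqrt{nh}\,[\tilde g_1(u_0)-g_1(u_0)]$ has a limiting distribution. By (2), $\sqrt{nh}\,[\hat g_1(u_0)-g_1(u_0)]$ has the same limit provided that $d_1(u_0)=o_p(1/\sqrt{nh})$ and $d_2(u_0)=o_p(1)$. These two bounds are the assertion of Theorem 1 in [5]. They will be proved under the following assumptions.

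- **(A1)** $F_Z$ is continuous.
- **(A2)** $\lambda$ is Lipschitz, and $|\lambda(s)-\lambda(t)|\ge c|s-t|$ for some $c>0$ and all $s,t\in[0,1]$.
- **(A3)** $g$ is Lipschitz on $[0,1]^2$, and $g_1$ is Lipschitz on an interval containing $\lambda([0,1])$ and $u_0$.
- **(A4)** $k$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

**Theorem 1** *Suppose that (A1)–(A4) hold. There is a constant $C$, not depending on $n$ or $h$, such that whenever $nh\ge1$,*

$$nh\,E[d_1(u_0)^2]\le C\left(h+\frac1{nh^2}\right)\qquad\text{and}\qquad E[d_2(u_0)^2]\le\frac C{nh^2}.\tag{3}$$

*In particular, if $h\to0$ and $nh^2\to\infty$, then $d_1(u_0)=o_p(1/\sqrt{nh})$ and $d_2(u_0)=o_p(1)$.*

This statement contains Theorem 1 in [5]. There $\lambda(F_Z(Z))$ is assumed to have a density, so $Z$ has no atoms and (A1) holds. The first derivatives of $\lambda$, $g$, $g_1$ and $k$ are bounded, $\lambda'$ is bounded away from zero, and $k$ has support in $[-1,1]$, so (A2)–(A4) follow from the mean value theorem. Finally, the conditions $nh^5=O(1)$ and $nh^4\to\infty$ in [5] imply $h\to0$ and $nh^2\to\infty$.

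## 3 Proof of Theorem 1

Section 3.1 bounds the size and the number of the perturbed terms, which settles $d_2(u_0)$. Section 3.2 treats $d_1(u_0)$. Throughout, $nh\ge1$, $\|\cdot\|_p$ is the $L^p$ norm, and $C$ is a constant that may change from line to line but does not depend on $n$ or $h$.

The only result quoted in the proof is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) [3], with the constant of Massart (1990) [7]. If $\hat F$ is the empirical CDF of $n$ IID observations from any CDF $F$, then

$$P\Big(\sup_x|\hat F(x)-F(x)|>t\Big)\le2e^{-2nt^2},\qquad t>0.\tag{4}$$

### 3.1 Basic bounds and the bound for $d_2(u_0)$

Let

$$D=\sup|\hat F_X-F_X|+\sup|\hat F_Y-F_Y|+\sup|\hat F_Z-F_Z|.$$

By (4), each supremum has fourth moment at most $\int_0^\infty8t^3e^{-2nt^2}dt=n^{-2}$, so $\|D\|_4\le3/\sqrt n$. Since $g$, $\lambda$ and $k$ are Lipschitz and $k$ is bounded,

$$|\hat G_i-G_i|\le CD,\qquad|\hat T_i-T_i|\le CD,\qquad|\hat k_i-k_i|\le C\min(1,D/h).\tag{5}$$

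Call an index $i$ *active* if $|T_i-u_0|\le h$ or $|\hat T_i-u_0|\le h$, and let $N$ be the number of active indices. For every other index, $k_i=\hat k_i=0$.

By (A2), the set $J=\{w\in[0,1]:|\lambda(w)-u_0|\le h\}$ lies in an interval of length $2h/c$. Assumption (A1) now gives two counts.

- The values $\hat F_Z(Z_i)$ are almost surely a permutation of $1/n,\ldots,n/n$. At most $2nh/c+1$ of them lie in $J$.
- The values $F_Z(Z_i)$ are IID uniform on $[0,1]$. The number of them in $J$ is binomial with mean $\mu\le2nh/c$, so its fourth moment is at most $\mu+7\mu^2+6\mu^3+\mu^4$.

Hence $\|N\|_4\le Cnh$, and the Cauchy–Schwarz inequality gives

$$E(ND^2)\le\|N\|_2\|D\|_4^2\le Ch,\qquad E(N^2D^2)\le\|N\|_4^2\|D\|_4^2\le Cnh^2.\tag{6}$$

By (5), $|d_2(u_0)|\le CND/(nh^2)$. The second inequality in (3) therefore follows from (6).

### 3.2 The bound for $d_1(u_0)$

Put $\varepsilon_i=G_i-g_1(T_i)$. Then $nh\,d_1(u_0)=M+R$, where

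$$M=\sum_{i=1}^n\varepsilon_i(\hat k_i-k_i),\qquad R=\sum_{i=1}^n\Big\{(\hat G_i-G_i)\hat k_i+[g_1(T_i)-g_1(u_0)](\hat k_i-k_i)\Big\}.$$

Only active indices contribute to $R$. For these, (5) gives $|T_i-u_0|\le h+CD$, so $|g_1(T_i)-g_1(u_0)|\le C(h+D)$. Using (5) again,

$$|R|\le CN\big[D+(h+D)\min(1,D/h)\big]\le CND.$$

Thus, by (6),

$$E(R^2)\le Cnh^2.\tag{7}$$

To bound $M$, note that $\lambda$ is one-to-one and that $Z_i=F_Z^{-1}(F_Z(Z_i))$ almost surely, where $F_Z^{-1}$ is the quantile function. So $T_i$ and $Z_i$ determine each other almost surely, and $E(\varepsilon_i\mid Z_i)=E(\varepsilon_i\mid T_i)=0$.

Given $Z_1,\ldots,Z_n$, the $\varepsilon_i$ are therefore independent and centered, with variances at most $\sup g^2$, while the weights $\hat k_i-k_i$ are constants. The cross terms in $E(M^2)$ vanish, and (5) and (6) give

$$E(M^2)\le C\,E\sum_{i=1}^n(\hat k_i-k_i)^2\le\frac{C\,E(ND^2)}{h^2}\le\frac Ch.\tag{8}$$

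From (7) and (8),

$$nh\,E[d_1(u_0)^2]\le\frac{2E(R^2)+2E(M^2)}{nh}\le C\left(h+\frac1{nh^2}\right).$$

This proves (3). If $h\to0$ and $nh^2\to\infty$, then $nh\ge1$ for large $n$, and the last assertion of the theorem follows from Markov's inequality. ∎

## 4 Conclusion

Under (A1)–(A4), with $h\to0$ and $nh^2\to\infty$, both assertions of Theorem 1 in [5] follow from a count of the active observations and one conditional variance bound. Three remarks, none of them needed for the proof, complete the comparison with [5].

**The moment bounds in [5] are recovered.** Under the conditions just stated, (3) gives $Var(d_1(u_0))=o(1/(nh))$. Since $E(M)=0$, (7) gives $|E(d_1(u_0))|\le C/\sqrt n$, which is $o(h^2)$ when $nh^4\to\infty$.

**Untransformed responses are covered.** The estimation of $g_2(u_0)=E[g(X,Y)\mid\lambda(F_Z(Z))=u_0]$ is also considered in [5]. For that problem, take $\hat G_i=G_i=g(X_i,Y_i)$ and replace $g_1$ by $g_2$. In place of (A3), assume that $g_2$ is Lipschitz and that $Var(g(X,Y)\mid Z)$ is bounded. The same proof gives (3), with this variance bound in place of $\sup g^2$.

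**The condition $nh^2\to\infty$ cannot be dropped.** Let $X,Y,Z$ be independent and uniform on $[0,1]$. Take $\lambda(w)=w$, $u_0=1/2$ and $g(x,y)=x-1/2$, so that $g_1=0$ and $\varepsilon_i=X_i-1/2$. Let $k\not\equiv0$ satisfy (A4), and suppose that $nh\to\infty$ but $h\le a/\sqrt n$ for some constant $a$.

By the central limit theorem, the event $B=\{\hat F_Z(1/2+h)<1/2-h\}$ satisfies $\liminf P(B)\ge\Phi(-4a)>0$, where $\Phi$ is the standard normal CDF. On $B$, $k_i\ne0$ implies $\hat k_i=0$. Also, $\sum_i\hat k_i^2/(nh)$ is almost surely a nonrandom Riemann sum tending to $\int k^2>0$. Hence there is a $b>0$ such that, on $B$ and for large $n$,

$$\sigma^2\equiv E(M^2\mid Z_1,\ldots,Z_n)=\frac1{12}\sum_i(\hat k_i-k_i)^2\ge\frac1{12}\sum_i\hat k_i^2\ge bnh.$$

Since $E\varepsilon_i^4\le3(E\varepsilon_i^2)^2$, the conditional fourth moment of $M$ is at most $3\sigma^4$. The Paley–Zygmund inequality states that $P(W\ge EW/2)\ge(EW)^2/(4EW^2)$ for $W\ge0$ with $0<EW^2<\infty$. Applied conditionally to $W=M^2$, it gives

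$$P(M^2\ge bnh/2)\ge P(B)/12$$

for large $n$. By (7), $R/\sqrt{nh}\to0$ in probability. Therefore $\sqrt{nh}\,d_1(u_0)=(M+R)/\sqrt{nh}$ does not tend to zero in probability.
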